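# How Many of q Coherent Sources Can a Uniform Linear Array Detect? An Asymptotically Optimal Rule via Bayesian Predictive Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many Gaussian sources a uniform linear array can reliably detect in white Gaussian noise, for a fixed number $q$ of sources, $N\ge 2q$ sensors and $M\to\infty$ snapshots. No relation between $N$ and $M$ is required. The powers, spacings and correlations may vary arbitrarily, and fully coherent sources are included. The answer, sharp up to a factor $1\pm\varepsilon$, is a variational formula that weighs the information carried by a set of sources against the cost of locating them.

One rule, built from the Bayesian predictive density score of Cho and Djurić, attains this limit. It overestimates with probability at most a prescribed $\alpha$ for every $N$ and $M$. Suppose that any rule with this guarantee, even one designed for the scenario, reliably detects $m$ sources under small displacements of their directions. Then so does the proposed rule, after an arbitrarily small fixed increase in SNR.

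The formula shows that coherence can help. For fixed directions, $N\to\infty$ and $M\gg\log N$, equal-power coherent sources become detectable all at once, at an SNR $\sqrt q$ times lower than uncorrelated ones. We make no claim of computational efficiency.

## I. Introduction

The number of sources seen by an array is usually chosen by an information criterion. Criteria based on the sample eigenvalues [2], [3] estimate the rank of the signal covariance, so they cannot count coherent sources. Wax [4] avoided this difficulty by fitting the directions. Cho and Djurić [1] retained his data term and derived a new penalty from Bayesian predictive densities (BPD). They sought better detection at low signal-to-noise ratio (SNR), and argued that the penalty should depend on the number of sensors.

Behind such comparisons lie two questions. How many sources can any procedure detect in a given scenario? Can one procedure do that well in all scenarios?

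Answers are known in related settings. Nadakuditi and Edelman [5] identified the effective number of signals visible in the sample eigenvalues, and Kritchman and Nadler [6] analyzed the corresponding tests. For one record of sinusoids, extreme value penalties appear in [7] and a sharp detection boundary under frequency separation in [8]. Detection without separation is treated, up to logarithmic factors, in [9]. Orders of magnitude for counting within one cluster are given in [10], [11], and for Gaussian mixtures in [12]. With orthogonal steering vectors, detecting coherent sources is a sparse principal component problem, for which the rates of testing against pure noise are known [13]. To our knowledge, no sharp limit has been available for counting arbitrarily correlated sources from multiple snapshots.

We answer both questions asymptotically, for a uniform linear array and a fixed number of Gaussian sources. The starting point is that differences of the gamma-function penalty in [1] are exact log-moments of the data term. The BPD score therefore yields a test with an exact finite-sample guarantee. We average this test over added directions and invert it. The main difficulty is that correlated sources cannot be treated one at a time, however far apart they are. A source may be detectable only together with others, and some sources may remain undetectable.

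Several ingredients are borrowed. A variable training length is the device of fractional Bayes factors [14]. Lower confidence bounds on a model order from statistics of unit mean appear in [15], [16]. Our prior on distances is modeled on universal codes for the integers [17]. The converse uses a truncated second moment, as in [18]. Variational formulas of a similar kind describe the recovery of planted subgraphs [19].

Section II fixes the model. Section III gives the rule and the main theorems, and Section IV evaluates the limit in several cases. Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

A uniform linear array of $N$ sensors receives $q$ narrow-band sources. We measure a direction by $N$ times its electrical angle. Directions then lie on the circle $\mathbb T=\mathbb R/2\pi N\mathbb Z$, and one beamwidth equals $2\pi$. Circular distance is written $|x-x'|$, and the distance to the empty set is taken to be $\pi N$. The snapshots are

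$$y_t=D(\theta)s_t+n_t,\qquad t=1,\dots,M. \tag{1}$$

The columns of $D(\theta)$ are the steering vectors
$$d(x)=N^{-1/2}[1,e^{ix/N},\dots,e^{i(N-1)x/N}]^T$$
at distinct directions $\theta_1,\dots,\theta_q$. The vectors $s_t\sim\mathcal{CN}(0,R)$ and $n_t\sim\mathcal{CN}(0,\sigma^2I)$ are all independent. The matrix $R\succeq0$ may have any rank. We call $(N,M,\theta,R,\sigma^2)$ a *scenario*.

Put $\rho=R/\sigma^2$ and $A=D(\theta)\rho^{1/2}$. The diagonal entries of $\rho$ are the array SNRs, which are $N$ times the SNRs per sensor. For a matrix $B$ with $N$ rows, let $\mathbb P_B$ be the law of $M$ independent $\mathcal{CN}(0,I+BB^H)$ vectors. After division by $\sigma$, the data have law $\mathbb P_A$.

A *list* $\phi$ is a finite multiset of directions, and unions of lists keep multiplicities. Its signal subspace $V(\phi)$ is spanned by $d(x),d'(x),\dots,d^{(l-1)}(x)$ for each point $x$ of multiplicity $l$. This subspace has dimension $|\phi|$ when $|\phi|\le N$. Its orthogonal projector is $P_\phi$, and $P_\phi^\perp=I-P_\phi$. For $S\subset\{1,\dots,q\}$, the list of the corresponding true directions is $\theta_S$, with projector $P_S$.

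A rule $\tilde q$ has *level* $\alpha$ if $\Pr(\tilde q>k)\le\alpha$ in every scenario with $k$ sources and the given $N,M$.

A rule designed for one exact set of directions would have no search to perform. We therefore ask competing rules to tolerate small movements. A *$\delta$-displacement* replaces each $\theta_j$ by $\theta_j+h_j$, where

$$|h_j|\le\delta N,\qquad |h_i-h_j|\le\delta|\theta_i-\theta_j|,\qquad h_i=h_j\ \text{ if }|\theta_i-\theta_j|\le1/\delta. \tag{2}$$

It preserves $R$, $\sigma^2$ and the shape of every tight cluster. It changes each remaining separation by at most a fraction $\delta$.

The problem is to find the largest $m$ for which a level-$\alpha$ rule can report at least $m$ sources with probability tending to one.

## III. Bayesian Predictive Density Approach

Let $\hat\Sigma=M^{-1}\sum_ty_ty_t^H$. For a list with $k=|\phi|<\min(N,M)$, let the columns of $U_\phi$ be an orthonormal basis of $V(\phi)$. The data term of [1], [4] is

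$$C(\phi)=\det(U_\phi^H\hat\Sigma U_\phi)\left(\frac{\operatorname{tr}P_\phi^\perp\hat\Sigma}{N-k}\right)^{N-k}. \tag{3}$$

For a real training length $L$, define

$$T_L(k)=(M-L)(N-k)\log(N-k)+\log\frac{\Gamma(L(N-k))}{\Gamma(M(N-k))}+\sum_{l=0}^{k-1}\log\frac{\Gamma(L-l)}{\Gamma(M-l)}, \tag{4}$$

$$\mathrm{BPD}_L(\phi)=(M-L)\log C(\phi)+T_L(k). \tag{5}$$

Cho and Djurić take $L=N-1$, add $\log\binom Nk$, and minimize. We instead use (5) to measure the evidence that a list is incomplete.

Given a list $\chi$, weight a new direction $x$ by

$$p(x\mid\chi)=\frac1{|\chi|}\sum_{s\in\chi}\frac1{2(e+|x-s|)\log^2(e+|x-s|)},\qquad p(x\mid\emptyset)=\frac1{2\pi N}. \tag{6}$$

Each of these functions has integral at most one. For $d$ added directions, put
$$\pi_d(\psi\mid\phi)=2^{-d}\prod_{j=1}^dp(\psi_j\mid\phi\cup\{\psi_1,\dots,\psi_{j-1}\}).$$
The evidence against $\phi$ is

$$\mathcal E(\phi)=\sum_{d=1}^{\min(N,M)-1-k}\int_{\mathbb T^d}\int_{k+d}^{M}e^{\mathrm{BPD}_L(\phi)-\mathrm{BPD}_L(\phi\cup\psi)}\,\frac{dL}{M}\,\pi_d(\psi\mid\phi)\,d\psi, \tag{7}$$

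with $\mathcal E(\phi)=\infty$ if $C(\phi)=0$. The proposed rule is

$$\hat q=\min\{|\phi|:\ \mathcal E(\phi)\le1/\alpha\}. \tag{8}$$

The sum in (7) is empty for the largest allowed $k$, so $\hat q\le\min(N,M)-1$ almost surely. The rule is scale invariant, and $\alpha$ is its only tuning parameter.

**Theorem 1.** *Suppose that $V(\phi)$ contains the signals. If $|\phi|=k$, $|\psi|=d\ge1$, $k+d<N$ and $k+d\le L\le M$, then*

$$\mathbb E\,e^{\mathrm{BPD}_L(\phi)-\mathrm{BPD}_L(\phi\cup\psi)}=1. \tag{9}$$

*Consequently $\hat q$ has level $\alpha$ for every $N$ and $M$.*

*Proof.* Take $\sigma=1$, and put $n=N-k$ and $n'=n-d$. Choose an orthonormal basis adapted to $V(\phi)\subset V(\phi\cup\psi)$. Condition on the first $k$ rows of the data matrix in this basis. The other $n$ rows are white noise.

For $j\le d$, let $g_j$ be the squared distance of row $k+j$ from the span of the preceding rows. Let $g'$ and $g$ be the energies of the last $n'$ and the last $n$ rows. Then $g_1,\dots,g_d$, $g'$ and $g-g'-\sum g_j$ are independent gamma variables, the last possibly zero. The shapes of $g_j$, $g'$ and $g$ are $M-k-j+1$, $n'M$ and $nM$. Moreover,
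$$\frac{C(\phi)}{C(\phi\cup\psi)}=\frac{n'^{\,n'}}{n^n}\Big(\frac{g'}g\Big)^{-n'}\prod_{j=1}^d\Big(\frac{g_j}g\Big)^{-1}.$$
By the Dirichlet moment formula, the moment of order $M-L$ of this ratio is
$$\Big(\frac{n'^{\,n'}}{n^n}\Big)^{M-L}\frac{\Gamma(nM)\Gamma(n'L)}{\Gamma(nL)\Gamma(n'M)}\prod_{l=k}^{k+d-1}\frac{\Gamma(L-l)}{\Gamma(M-l)}=e^{T_L(k+d)-T_L(k)}.$$
This proves (9). If $q<\min(N,M)$, it follows that $\mathbb E\,\mathcal E(\theta)\le1$, and Markov's inequality gives $\Pr(\hat q>q)\le\alpha$. Otherwise $\hat q\le q$ automatically. Q.E.D.

We now describe the detection limit. The information captured by a list is

$$F(\phi)=M\big[\operatorname{tr}(A^HP_\phi A)-\log\det(I+A^HP_\phi A)\big]. \tag{10}$$

The information in a signal matrix $B$ that the list leaves unexplained is the Kullback–Leibler divergence

$$\Delta(B,\phi)=\mathrm{KL}(\mathbb P_B\,\|\,\mathbb P_{P_\phi B})=M\Big[\|P_\phi^\perp B\|_F^2-\log\frac{\det(I+B^HB)}{\det(I+B^HP_\phi B)}\Big]. \tag{11}$$

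A list of $k$ points cuts the circle into arcs of lengths $a_1,\dots,a_k$. Its *location cost* is

$$c(\phi)=\sum_{j=1}^k\log(1+a_j),\qquad c(\emptyset)=0. \tag{12}$$

A new point splits one arc into two. Hence $c$ increases with the list, and

$$\big|c(\phi\cup\{x\})-c(\phi)-\log(1+\operatorname{dist}(x,\phi))\big|\le\log2. \tag{13}$$

Write $F(S)=F(\theta_S)$ and $c(S)=c(\theta_S)$. For $\lambda>0$, choose any

$$S_\lambda\in\arg\max_{S\subset\{1,\dots,q\}}\ \{F(S)-\lambda c(S)\}, \tag{14}$$

and put

$$\Delta_m(\lambda)=\min_{|\phi|<m}\Delta(P_{S_\lambda}A,\phi). \tag{15}$$

For $\lambda$ near one, (14) selects the sources that jointly carry enough information to be located. Then (15) asks whether fewer than $m$ directions can explain them.

**Theorem 2.** *Fix $1\le m\le q$ and $\alpha,\varepsilon,\delta\in(0,1)$. Consider any sequence of scenarios with $q$ sources, $N\ge2q$ and $M\to\infty$.*

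*(a) If $\Delta_m(1+\varepsilon)\to\infty$, then $\Pr(\hat q\ge m)\to1$.*

*(b) Suppose that there are level-$\alpha$ rules $\tilde q$, one for each scenario, such that $\Pr(\tilde q\ge m)\to1$ uniformly over the $\delta$-displacements. Then $\Delta_m(1-\varepsilon)\to\infty$.*

*(c) Under the hypothesis of (b), and with $R$ replaced by $(1+\varepsilon)R$, we have $\Pr(\hat q\ge m)\to1$ uniformly over the $(\delta/3)$-displacements.*

The proof is given in Appendices A–C. The number of sensors may stay fixed or grow at any rate. The competing rule in (b) and (c) may be designed with knowledge of $R$, $\sigma^2$ and the undisplaced directions. Part (c) says that this knowledge is not worth any fixed fraction of a decibel.

## IV. Detection Thresholds

For separated sources, the limit depends on the correlations through principal minors. Let $\rho_S$ be the principal submatrix of $\rho$ on $S$, and put

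$$F_0(S)=M\big[\operatorname{tr}\rho_S-\log\det(I+\rho_S)\big]. \tag{16}$$

**Corollary 3.** *Fix $q$ and $\alpha,\delta\in(0,1)$. Let $N$, $M$ and all separations $|\theta_i-\theta_j|$ tend to infinity. Suppose that a fixed set $S_*$ maximizes $F_0(S)-c(S)$, exceeding every other set by at least $a\log N$ for a fixed $a>0$. Then $\Pr(\hat q\ge|S_*|)\to1$. For any level-$\alpha$ rules, there are $\delta$-displacements under which $\Pr(\tilde q>|S_*|)\le\alpha+o(1)$.*

The proof is in Appendix D. For fixed distinct electrical angles, $c(S)=|S|\log N+O(1)$. The first three cases below assume such angles, with $N\to\infty$ and $M/\log N\to\infty$.

*Uncorrelated sources.* Let each source have array SNR $p=t\sqrt{2\log N/M}$. Then $F_0(S)=(t^2|S|+o(1))\log N$. All the sources are detected if $t>1$, and none can be if $t<1$. By comparison, when $N$ and $M$ are proportional, a signal eigenvalue must exceed $\sqrt{N/M}$ to separate from the noise eigenvalues [5].

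*Coherent sources.* Give the sources the same powers, but let $\rho$ have rank one. Now $F_0(S)=(t^2|S|^2+o(1))\log N$. The detectable number jumps from $0$ to $q$ at
$$p=\sqrt{\frac{2\log N}{qM}}.$$
When $q^{-1/2}<t<1$, all $q$ sources are counted although none would be detectable alone.

*A weak echo.* Let one source have fixed array SNR $p_1$, and let a coherent echo have array SNR $p_2\to0$. The echo adds $(1+o(1))Mp_2p_1/(1+p_1)$ to $F_0$, so its threshold is
$$p_2=\Big(1+\frac1{p_1}\Big)\frac{\log N}{M}.$$
Coherence thus improves the dependence on the number of snapshots from $M^{-1/2}$ to $M^{-1}$.

*One cluster.* Finally, let all the sources lie within a bounded number of beamwidths, with $N\ge2q$, $M\to\infty$ and $\liminf F(\theta)/\log N>1$. The costs of nonempty subsets then differ by $O(1)$. By Theorem 2(a), all $q$ sources are detected as soon as $\min_{|\phi|<q}\Delta(A,\phi)\to\infty$, however slowly. Resolving the cluster costs neither $\log N$ nor the $\log M$ charged by the MDL and BPD penalties.

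## V. Conclusions

For a fixed number of Gaussian sources on a uniform linear array, with $N\ge2q$ and $M\to\infty$, the detectable number of sources is given by (14) and (15), up to the factor $1\pm\varepsilon$. The rule (8) attains it and controls overestimation at every sample size.

The result confirms the expectation in [1] that the number of sensors must enter the decision. It enters as $\log N$ for each isolated source, which is the leading term of the $\log\binom Nk$ used there. Sources near others cost less, and correlated sources pay their costs jointly.

We have not treated a growing number of sources, a bounded number of snapshots, or the behavior exactly at threshold. The rule requires multidimensional search and integration, and its efficient evaluation remains open.

## Appendix A: Preliminary Lemmas

Throughout the appendices $\sigma=1$. We write $y_t=Az_t+e_t$ with independent standard complex Gaussian vectors $z_t,e_t$. The letter $K$ denotes constants depending only on the fixed parameters. Unmarked matrix norms are operator norms. Put $\Pi(\psi\mid\phi)=P_{\phi\cup\psi}-P_\phi$.

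**Lemma A.1.** *Let $N\ge2q$, and let all lists and unions below have at most $2q$ points.*

*(a) If $|\phi|=|\phi'|$, then $\|P_\phi-P_{\phi'}\|\le K\max_j|\phi_j-\phi_j'|$.*

*(b) $\|P_\phi P_\psi\|\le K/\operatorname{dist}(\phi,\psi)$.*

*(c) For $r\ge1$, there is a sublist $\phi'\subset\phi$, all of whose points are within $Kr$ of $\psi$, such that $\|\Pi(\psi\mid\phi)-\Pi(\psi\mid\phi')\|\le K/r$.*

*(d) $\|\Pi(\psi\mid\phi)\Pi(\psi'\mid\phi')\|\le K/(1+\operatorname{dist}(\psi,\psi'))$.*

*Proof.* For (a) and (b), it suffices to obtain the bound along a subsequence of any sequence of instances. We may assume that $N$ is constant or tends to infinity, and that all distances within each list converge in $[0,\infty]$.

Group the points at bounded distance. Lift each group to reals $u_1,\dots,u_p$ with convergent differences. If $N$ is constant, choose the lifts so that merging points have merging lifts. The divided differences of $u\mapsto e^{iut}$ are
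$$f_j(t)=(it)^{j-1}\int_{\text{simplex}}e^{it(w_1u_1+\dots+w_ju_j)}\,dw=e^{iu_1t}b_j(t).$$
The functions $b_j$ converge in $C^1[0,1]$ to linearly independent exponential polynomials. The vectors $N^{-1/2}(f_j(n/N))_{0\le n<N}$ lie in $V(\phi)$.

Summation by parts bounds the inner product of two such vectors by $K$ divided by the distance between their base points. Hence their Gram matrix has a positive definite limit. Within a group, this follows from Riemann sums if $N\to\infty$, and from the confluent Vandermonde determinant if $N$ is constant. The vectors therefore form a uniformly well-conditioned basis. The inner product bound gives (b). The integral formula is Lipschitz in the $u_j$, which gives (a).

For (c), one of the shells $\{jr<\operatorname{dist}(\cdot,\psi)\le(j+1)r\}$, $0\le j\le|\phi|$, contains no point of $\phi$. Let $\phi'$ and $\phi''$ be the points inside and outside it. By (b),
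$$P_\phi=P_{\phi'}+P_{\phi''}+O(1/r),\qquad P_{\phi\cup\psi}=P_{\phi'\cup\psi}+P_{\phi''}+O(1/r).$$
Subtraction gives (c). Part (d) is trivial at bounded distance. Otherwise apply (c) to both factors, with $r$ a small multiple of $\operatorname{dist}(\psi,\psi')$, and use (b). Q.E.D.

For positive semidefinite $q\times q$ matrices, put $g(X)=X(I+X)^{-1}$ and

$$\kappa(X,Y)=\operatorname{tr}Y-\log\frac{\det(I+X+Y)}{\det(I+X)}=\int_0^1\operatorname{tr}[Yg(X+sY)]\,ds. \tag{A.1}$$

In this notation,
$$\Delta(B,\phi)=M\kappa(B^HP_\phi B,\,B^HP_\phi^\perp B),$$
$$F(\phi\cup\psi)-F(\phi)=M\kappa(A^HP_\phi A,\,A^H\Pi(\psi\mid\phi)A).$$

**Lemma A.2.**

*(a) $\kappa$ is nondecreasing in both arguments, and $\kappa(X,Y+Y')=\kappa(X,Y)+\kappa(X+Y,Y')$.*

*(b) For $t\ge1$,*
$$\kappa(tX,Y)\le t\kappa(X,Y)\le\kappa(X,tY)\le\kappa(tX,tY)\le t^2\kappa(X,Y).$$

*(c) With $\kappa=\kappa(X,Y)$, we have $\operatorname{tr}[Yg(X+Y)]\le2\kappa$ and $\operatorname{tr}Y\le K(\sqrt\kappa+\kappa)$.*

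*(d) If $0\le\eta\le1$, $Y\preceq Z$, $X'\preceq(1+\eta)X+\eta Z$ and $Y'\preceq Y+\eta Z$, then*
$$\kappa(X',Y')\le\kappa(X,Y)+25\eta\,\kappa(X,Z).$$

*Proof.* The function $g$ is operator monotone, and $g(tX)\preceq tg(X)$ for $t\ge1$. With (A.1), this gives (a) and (b). Part (c) follows from $g(X+sY)\succeq s\,g(X+Y)$ and from $\kappa\ge\operatorname{tr}Y-\log\det(I+Y)$.

For (d), parts (a) and (b) give
$$\kappa(X',Y')\le\kappa((1+\eta)X,Y+2\eta Z)\le(1+\eta)\big[\kappa(X,Y)+\kappa(X+Y,2\eta Z)\big].$$
The last term in brackets is at most $2\eta\operatorname{tr}[Zg(X+3Z)]\le12\eta\,\kappa(X,Z)$. Q.E.D.

**Lemma A.3.** *If $B'=B+EP_\phi^\perp B$ and $\|E\|\le\eta\le1$, then*
$$\mathrm{KL}(\mathbb P_{B'}\|\mathbb P_B)+\mathrm{KL}(\mathbb P_B\|\mathbb P_{B'})\le18\eta^2\Delta(B,\phi).$$

*Proof.* Let $\Sigma,\Sigma'$ be the two covariances and let $B_1=P_\phi^\perp B$. The left side equals $M\|\Sigma'^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_F^2$, and
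$$\Sigma'-\Sigma=EB_1B^H+B'B_1^HE^H.$$
By Lemma A.2(c),
$$\|B_1B^H\Sigma^{-1/2}\|_F^2=\operatorname{tr}[B_1^HB_1\,g(B^HB)]\le2\Delta(B,\phi)/M.$$
Since $B'^HB'\preceq4B^HB$, the same computation gives $\|\Sigma'^{-1/2}B'B_1^H\|_F^2\le8\Delta(B,\phi)/M$. Now use $\Sigma,\Sigma'\succeq I$ and the triangle inequality. Q.E.D.

## Appendix B: Power of the Proposed Rule

**Proposition B.1.** *In the setting of Theorem 2, suppose that sets $S$ satisfy*

$$F(S)-F(S')\ge(1+\varepsilon)\big(c(S)-c(S')\big)\quad\text{for all }S'\subset S, \tag{B.1}$$

$$F(S')-F(S)\le4\big(c(S')-c(S)\big)\quad\text{for all }S'\supset S, \tag{B.2}$$

*and $\min_{|\phi|<m}\Delta(P_SA,\phi)\to\infty$. Then $\Pr(\hat q\ge m)\to1$.*

Theorem 2(a) is the case $S=S_{1+\varepsilon}$.

*Proof.* Put $A_*=P_SA$, $A_\circ=P_S^\perp A$, $\Sigma_*=I+A_*A_*^H$ and $d=|S|$. For a list $\phi$ with $k<m$ points, write
$$\Delta=\Delta(A_*,\phi),\qquad\kappa=\Delta/M,\qquad\ell=c(\phi\cup\theta_S)-c(\phi).$$
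Let $\psi$ range over the box in which each of its $d$ points is within $1/\Delta$ of the corresponding point of $\theta_S$. Put $\Pi=\Pi(\theta_S\mid\phi)$ and $\Pi'=\Pi(\psi\mid\phi)$. Then $\|\Pi-\Pi'\|\le K/\Delta$. All estimates below are uniform in $\phi$ and $\psi$.

**Step 1: the information exceeds the cost.** We claim that

$$\Delta\ge(1+\varepsilon)\ell-K\log(2+\ell). \tag{B.3}$$

Join two points of $\phi\cup\theta_S$ when their distance is at most $K_1(2+\ell)$, for a large constant $K_1$. Let $S'$ be the sources connected to $\phi$. Inserting these first and using (13) gives
$$\ell\le c(S)-c(S')+K\log(2+\ell).$$

The other sources of $S$ are far from $\phi\cup\theta_{S'}$. By Lemma A.1(b), $\|P_{\phi\cup\theta_{S'}}P_{S\setminus S'}\|\le\eta$ with $\eta=1/(2+\ell)$. Splitting $A_*$ into parts with ranges in $V(\theta_{S'})$ and $V(\theta_{S\setminus S'})$, we obtain
$$A_*^H\Pi(\phi\mid\theta_{S'})A_*\preceq2\eta^2A_*^HP_{S'}^\perp A_*.$$
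Lemma A.2(a),(b) now gives
$$\Delta\ge\Delta(A_*,\phi\cup\theta_{S'})\ge(1-2\eta^2)\big(F(S)-F(S')\big).$$
Together with (B.1), this proves (B.3). Since $\Delta\to\infty$, it follows that $\ell\le(1+o(1))\Delta/(1+\varepsilon)$.

**Step 2: the sources outside $S$ interfere little.** List them in order of their distances $r_1\le r_2\le\cdots$ from $\theta_S$. Let $\Pi_j$ be the increment of the projector when the $j$th is added to $\theta_S$ and its predecessors. Then $A_\circ=\sum_j\Pi_jA$. By (B.2) and (13),
$$M\kappa(A_*^HA_*,A^H\Pi_jA)\le K\log(2+r_j).$$
Lemma A.2(c) yields
$$\|\Pi_jAA_*^H\Sigma_*^{-1/2}\|_F^2\le\frac{K\log(2+r_j)}M,\qquad\|\Pi_jA\|_F^2\le\frac{K\log(2+r_j)}{\sqrt M}.$$
Also $\|\Pi'\Pi_j\|\le K/(1+r_j)$, by Lemma A.1(d). Summing over $j$ gives

$$\|\Pi'A_\circ A_*^H\Sigma_*^{-1/2}\|_F+\|\Pi'A_\circ\|_F^2\le\frac K{\sqrt M},\qquad\|A_\circ\|_F^2\le\frac{K\log N}{\sqrt M}. \tag{B.4}$$

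The same bounds hold with $\Pi$ in place of $\Pi'$.

**Step 3: uniform concentration.** By Lemma A.1(c) and (a), the family of all $\Pi'$ can be covered by $(K/\eta)^K$ balls of radius $\eta$, for $0<\eta\le1$. This bound does not depend on $N$. It therefore also holds for the bounded-rank maps
$$\mathcal H:(z,e)\mapsto(z,P_Se,\Pi e,\Pi'e).$$

Let $\Xi$ be the sample covariance of $(z_t,e_t)$ minus the identity. For each fixed $p$, the $L^p$ norm of $\|\mathcal H\Xi\mathcal H^H-\mathcal H'\Xi\mathcal H'^H\|$ is at most $K_p\|\mathcal H-\mathcal H'\|/\sqrt M$. Indeed, only a bounded-dimensional compression of $\Xi$ is involved. Chaining over nets of radii $2^{-j}$, with $p$ larger than the covering exponent, gives
$$\sup_{\mathcal H}\|\mathcal H\Xi\mathcal H^H\|=O_P(M^{-1/2}).$$

Now define
$$x=(x_0,x_1,x_2)=\big(\Sigma_*^{-1/2}P_Sy,\ \Pi P_S^\perp y,\ \Pi'P_S^\perp y\big).$$
This is a linear function of $\mathcal H(z,e)$ with bounded coefficients. By (B.4), its covariances under $\mathbb P_A$ and $\mathbb P_{A_*}$ differ by $O(M^{-1/2})$. Hence its sample covariance is within $O_P(M^{-1/2})$ of its covariance under $\mathbb P_{A_*}$.

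**Step 4: a conditional likelihood ratio.** Note that $\Pi A_*=P_\phi^\perp A_*$. Put $X=A_*^HP_\phi A_*$ and $Y=A_*^H\Pi A_*$, and define
$$H=\Pi'A_*(I+X)^{-1}A_*^HP_\phi,\qquad W=\Pi A_*(I+X)^{-1}A_*^H\Pi,\qquad W'=\Pi'W\Pi'.$$
Under $\mathbb P_{A_*}$, the law of $\Pi'y$ given $P_\phi y$ has mean $Hy$ and covariance $\Pi'+W'$. With $u=(\Pi'-H)y$, set
$$Q(y)=\|\Pi'y\|^2-\|(I+W')^{-1/2}u\|^2,\qquad D_0=M\log\det(I+W'),$$
and let $\Lambda=\sum_tQ(y_t)-D_0$.

The mean of $\Lambda$ under $\mathbb P_{A_*}$ is $M\kappa(X,A_*^H\Pi'A_*)$. Since $A_*^H\Pi'A_*\succeq(1-K/\Delta)Y$, this mean is at least $(1-o(1))\Delta$.

We claim that $Q$ is a quadratic form in $x$ of bounded rank and of norm at most $K(\sqrt\kappa+\kappa)$. From $A_*^HP_\phi=A_*^H-A_*^H\Pi$ and $A_*^HP_S^\perp=0$, we get
$$\Pi'y=\Pi'\Sigma_*^{1/2}x_0+x_2,\qquad Hy=H\Sigma_*^{1/2}x_0-\Pi'Wx_1.$$
The coefficients satisfy
$$\|\Pi'\Sigma_*^{1/2}\|^2\le1+\operatorname{tr}Y,\qquad\|H\Sigma_*^{1/2}\|_F^2\le\operatorname{tr}[Yg(X)]\le\kappa,\qquad\|W\|\le\operatorname{tr}Y\le K(\sqrt\kappa+\kappa).$$

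For $\kappa\le1$, the claim follows from
$$Q=\|Hy\|^2+2\operatorname{Re}(u^HHy)+u^Hg(W')u.$$
For $\kappa\ge1$, use the definition of $Q$. The coefficients of $x_0,x_1,x_2$ in $(I+W')^{-1/2}u$ have norms at most $1$, $\|W\|^{1/2}$ and $1$, respectively. This proves the claim.

Step 3 now gives

$$\Lambda\ge(1-o(1))\Delta-O_P\big(\sqrt\Delta+\Delta/\sqrt M\big)=(1-o_P(1))\Delta. \tag{B.5}$$

We also record that $D_0\le qM\log(1+\operatorname{tr}Y)\le K\sqrt{M\Delta}$.

**Step 5: the unknown noise variance.** Put $\nu=(N-k-d)M$, so that $\nu\ge NM/(2q)$. The noise estimates for the two lists are
$$v=\frac1\nu\sum_t\|P_{\phi\cup\psi}^\perp y_t\|^2,\qquad\tau=\frac1{(N-k)M}\sum_t\|P_\phi^\perp y_t\|^2.$$
Since $P_{\phi\cup\psi}^\perp A_*=(\Pi-\Pi')\Pi A_*$, (B.4) gives $\|P_{\phi\cup\psi}^\perp A\|_F^2\le K\log N/\sqrt M$.

Let $\Xi_e=\sum_t(e_te_t^H-I)$. Second moments give
$$\operatorname{tr}\Xi_e=O_P(\sqrt{NM}),\qquad\|\Xi_e\|_F=O_P(N\sqrt M),\qquad\Big\|\sum_te_tz_t^H\Big\|_F=O_P(\sqrt{NM}),$$
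and $\sum_t\|z_t\|^2=O_P(M)$. Expanding the square in $v$ and using $\operatorname{rank}P_{\phi\cup\psi}<2q$, we find $v=1+O_P(M^{-1/2})$.

Lists with $C(\phi)=0$ are rejected by definition. For the others, put $G=M\log[C(\phi)/C(\phi\cup\psi)]$. Direct substitution gives
$$G=G_1+\nu\big(v/\tau-1-\log(v/\tau)\big).$$
Here $G_1$ is the maximized log-likelihood ratio of a Gaussian linear regression of $\Pi'y$ on $P_\phi y$, against white noise of variance $\tau$. In particular $G_1\ge0$. Choosing the coefficient $H$ and the covariance $\tau(\Pi'+W')$ shows that $G_1\ge(\Lambda+D_0)/\tau-D_0$.

Suppose that $G\le G_0$, where
$$G_0=(1+\varepsilon/2)\ell+5q\log\Delta.$$
Then

$$\log(\tau/v)\le\sqrt{2G_0/\nu}+G_0/\nu,\qquad\Lambda\le G_0+(\tau-1)_+(G_0+D_0). \tag{B.6}$$

Recall that $\ell\le K\log N$. There are two cases.

- If $\Delta\le N$, then $G_0\le K\log N$ and $(\tau-1)_+=O_P(M^{-1/2})$. Also $G_0\le\Delta$ eventually.
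- If $\Delta>N$, then $G_0\le K\log\Delta$ and $(\tau-1)_+\le M^{-1/2}\Delta^{o_P(1)}$.

In both cases the last term of (B.6) is $o_P(\Delta)$. By Step 1, $G_0/\Delta$ is eventually bounded by a constant smaller than one. This contradicts (B.5). Thus, with probability tending to one, $G>G_0$ for all $\phi$ and $\psi$ simultaneously.

**Step 6: integration.** In (7), keep only $d=|S|$, the box of $\psi$, and $\varepsilon M/8\le L\le\varepsilon M/4$. On this range, Stirling's formula gives
$$T_L(j)=N(L\log L-L-M\log M+M)+O(1)\qquad(j<2q).$$
So the difference of penalties is bounded. By (6) and (13), the box has weight at least $K^{-1}\Delta^{-q}e^{-\ell}(1+\ell)^{-2q}$. Therefore
$$\log\mathcal E(\phi)\ge(1-\varepsilon/4)G_0-\ell-3q\log\Delta-K\ge\tfrac34q\log\Delta-K\to\infty.$$
Every list with fewer than $m$ points is rejected. Q.E.D.

## Appendix C: The Converse

Consider a sequence of scenarios with a fixed index set $\Omega$ of at most $q$ sources, $N\ge2q$ and $M\to\infty$. Assume that all pairwise distances converge in $[0,\infty]$. A *cluster* is a class of sources at bounded mutual distance.

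**Proposition C.1.** *Let $S_0\subset\Omega$. Suppose that $c(S_0\cup\{j\})-c(S_0)\to\infty$ for each $j\notin S_0$, and that*

$$F(S)-F(S_0)\le(1-\varepsilon)\big(c(S)-c(S_0)\big)+O(1)\qquad(S_0\subset S\subset\Omega). \tag{C.1}$$

*For every $\delta\in(0,1)$, along a subsequence, there are random $\delta$-displacements, constant on each cluster, whose mixture law is within $o(1)$ of $\mathbb P_{P_{S_0}A}$ in total variation.*

*Proof.* We use induction on $|\Omega\setminus S_0|$. If this number is zero, no displacement is needed. Otherwise $\ell=c(\Omega)-c(S_0)\to\infty$.

**Step 1: choosing sources to remove.** Put $\beta=\varepsilon/(2q)$. Let $S_1$ maximize $F(S)-c(S)+\beta\ell|S|$ over $S_0\subset S\subset\Omega$. By (C.1), $S_0$ eventually scores higher than $\Omega$. Along a subsequence, $S_1$ is therefore a fixed proper subset of $\Omega$.

For nonempty $I\subset\Omega\setminus S_1$, put $c_I=c(S_1\cup I)-c(S_1)\le\ell$. Maximality gives

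$$0\le F(S_1\cup I)-F(S_1)\le c_I-\beta\ell. \tag{C.2}$$

By (13), every source outside $S_1$ is at distance between $e^{\beta\ell-K}$ and $e^{\ell+K}$ from $\theta_{S_1}$.

Pass to a subsequence on which every ratio $\log(1+|\theta_i-\theta_j|)/\ell$ converges in $[0,\infty]$. Divide $\Omega\setminus S_1$ into $p$ groups, placing two sources together when this limit is zero. The groups have diameters at most $e^{o(\ell)}$, and their mutual distances are at least exponential in $\ell$. Let $A_i$ be the contribution of group $i$ to $A$, and let $\tau_i$ be one of its directions.

The matrix $P_{S_1}A$ describes a scenario with sources $S_1$ and with the same values of $F$ on subsets of $S_1$. By induction, it has random $(\delta/4)$-displacements $h'$ whose mixture is within $o(1)$ of $\mathbb P_{P_{S_0}A}$.

Condition on $h'$. Let $\Theta$ be the linear map $d(\theta_j)\mapsto d(\theta_j+h_j')$ on $V(\theta_{S_1})$, and let $V$ be its range. On each cluster, $\Theta$ is a diagonal unitary map. By Lemma A.1(b), $\|\Theta\|\le1+o(1)$. Put $A_0=\Theta P_{S_1}A$.

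It suffices to move the remaining groups at random so that the mixture is within $o(1)$ of $\mathbb P_{A_0}$, uniformly in $h'$.

**Step 2: the random displacement.** Extend $h'$ to a $(\delta/4)$-Lipschitz function $\bar h$ on $\mathbb T$, bounded by $\delta N/4$. Put $r_i=\operatorname{dist}(\tau_i,\theta_{S_1})$. Let $\mathcal R_i$ consist of $r_i$ and the numbers $\min(r_i,|\tau_i-\tau_j|)$ for $j\ne i$. Define
$$h(x)=\bar h(x)+\sum_{i=1}^p\sum_{r\in\mathcal R_i}\xi_{i,r}\,(r-|x-\tau_i|)_+,$$
with independent $\xi_{i,r}$ uniform on $[0,\delta/(16q^2)]$. This function agrees with $h'$ on $\theta_{S_1}$. It is $(\delta/2)$-Lipschitz and bounded by $\delta N/2$.

Choose $b=e^{o(\ell)}$ such that $b\ge\ell^3(1+\text{largest group diameter})$ and $2\pi N/(pb)$ is an integer. Move group $i$ rigidly so that $\tau_i$ lands on the point $u_i$ of the lattice $(i+p\mathbb Z)b$ nearest to $\tau_i+h(\tau_i)$. The rounding errors and group diameters are negligible compared with $N$, the $r_i$ and the distances between groups. So the result is eventually a $\delta$-displacement, constant on clusters.

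Let $I$ be a nonempty set of groups, identified with their union, and order its members. Let $r_i'\in\mathcal R_i$ be the distance from $\tau_i$ to $\theta_{S_1}$ together with the earlier representatives in $I$. With the other coefficients held fixed, the map from $(\xi_{i,r_i'})_{i\in I}$ to $(h(\tau_i))_{i\in I}$ is affine and triangular, with diagonal entries $r_i'$. Thus, for an independent copy $u'$,

$$\Pr(u_i=u_i'\text{ for all }i\in I)\le\prod_{i\in I}\frac{Kb}{r_i'}=e^{-c_I+o(\ell)}. \tag{C.3}$$

The last equality follows from (13) by inserting the representatives first.

**Step 3: orthogonalization.** For each possible position $w$ of group $i$, let $E_{i,w}$ be the isometry that moves its signal subspace to that position. There are at most $e^{\ell+K}$ pairs $(i,w)$. They occupy distinct points of a lattice of spacing $b$, and they are far from the displaced sources of $S_1$. Lemma A.1(b) and a harmonic sum show that the block row $E=[E_{i,w}]$ satisfies
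$$\|E^HE-I\|+\|P_VE\|\le K\ell/b\le K\ell^{-2}.$$

Put $\tilde E=P_V^\perp E$ and $U=\tilde E(\tilde E^H\tilde E)^{-1/2}$. The blocks $U_{i,w}$ are isometries whose ranges are orthogonal to one another and to $V$. Moreover $\|U-E\|\le K\ell^{-2}$. Define
$$B_{u,I}=A_0+\sum_{i\in I}U_{i,u_i}A_i,$$
and write $B_u$ when $I$ contains all the groups. The divergence of $\mathbb P_{B_{u,I}}$ from $\mathbb P_{A_0}$ is
$$D_I=M\kappa\Big(A_0^HA_0,\ \sum_{i\in I}A_i^HA_i\Big).$$

To bound it, put
$$X=A^HP_{S_1}A,\qquad Y=A^H(P_{S_1\cup I}-P_{S_1})A,\qquad Z=A^HP_{S_1}^\perp A.$$
We have $A_0^HA_0\preceq(1+o(1))X$. The subspaces of the groups and of $S_1$ are asymptotically orthogonal, so $\sum_{i\in I}A_i^HA_i\preceq Y+o(1)Z$. Also $M\kappa(X,Z)\le\ell$, by (C.2). Lemma A.2(d) and (C.2) therefore give

$$D_I\le c_I-\beta\ell+o(\ell). \tag{C.4}$$

The signal matrix of the actual displaced scenario differs from $B_u$ by
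$$\sum_i\big(E_{i,u_i}-U_{i,u_i}-\Theta P_{S_1}\big)A_i.$$
Since $A_i=U_{i,u_i}^HP_V^\perp B_u$, this difference has the form treated in Lemma A.3, with $\eta\le K\ell^{-2}$. By (C.4) and Pinsker's inequality, the two laws are within $o(1)$ in total variation. We may therefore replace the displaced scenario by $B_u$.

**Step 4: the second moment.** Let $\mathcal L_{u,I}$ and $\mathcal L_u$ be the densities of $\mathbb P_{B_{u,I}}$ and $\mathbb P_{B_u}$ with respect to $\mathbb P_{A_0}$. Under $\mathbb P_{A_0}$, the first is the conditional expectation of the second, given the data in $V$ and in the ranges of $U_{i,u_i}$, $i\in I$.

Under $\mathbb P_{B_u}$, the variable $\log\mathcal L_{u,I}$ has mean $D_I=M\sum_j(\mu_j-1-\log\mu_j)$ and variance $M\sum_j(\mu_j-1)^2$. Here the $\mu_j$ are the eigenvalues of $I+B_{u,I}B_{u,I}^H$ relative to $I+A_0A_0^H$. The variance is thus at most $K(D_I+D_I^2/M)=o(\ell^2)$. By Chebyshev's inequality, the event
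$$\mathcal G_u=\{\log\mathcal L_{u,I}\le D_I+\beta\ell/2\ \text{ for all nonempty }I\}$$
has probability $1-o(1)$ under $\mathbb P_{B_u}$.

Write $\mathbb E_0$ for expectation under $\mathbb P_{A_0}$, and put $\bar{\mathcal L}=\mathbb E_u[\mathcal L_u1_{\mathcal G_u}]$. Then $\mathbb E_0\bar{\mathcal L}\to1$.

Suppose that $u$ and $u'$ agree exactly on $I$. Their remaining blocks of data are independent under $\mathbb P_{A_0}$. For nonempty $I$, conditioning on the shared data gives
$$\mathbb E_0[\mathcal L_u1_{\mathcal G_u}\mathcal L_{u'}1_{\mathcal G_{u'}}]\le\mathbb E_0\big[\mathcal L_{u,I}^2;\ \log\mathcal L_{u,I}\le D_I+\beta\ell/2\big]\le e^{D_I+\beta\ell/2}.$$
For empty $I$, the bound is one. By (C.3) and (C.4),
$$\mathbb E_0\bar{\mathcal L}^2\le1+2^qe^{-\beta\ell/2+o(\ell)}=1+o(1).$$
Hence $\mathbb E_0|\bar{\mathcal L}-1|\to0$. The truncation removed only $o(1)$ mass, so the mixture is within $o(1)$ of $\mathbb P_{A_0}$. All the bounds are uniform in $h'$, which completes the induction. Q.E.D.

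**Proof of Theorem 2(b).** Suppose that $\Delta_m(1-\varepsilon)$ is bounded along a subsequence. We may assume that $S=S_{1-\varepsilon}$ is fixed, that all distances converge in $[0,\infty]$, and that $N$ is constant or tends to infinity.

If $N$ is constant, let $S_0$ contain all the sources. Otherwise let it contain those at bounded distance from $\theta_S$. Then $c(S_0)-c(S)=O(1)$. Maximality of $S$ gives both $F(S_0)-F(S)=O(1)$ and (C.1). By Proposition C.1, the event $\{\tilde q<m\}$ has probability tending to zero under $\mathbb P_{P_{S_0}A}$, along a further subsequence.

Choose $\phi$ with $|\phi|<m$ and $\Delta(P_SA,\phi)=O(1)$. Consider the signal matrices
$$P_{S_0}A,\qquad P_SA,\qquad P_\phi P_SA.$$
By Lemma A.3 with $E=-I$, consecutive laws have bounded divergence in both directions. For any event $\mathcal A$,
$$\mathbb Q(\mathcal A)\log\frac1{\mathbb P(\mathcal A)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2.$$
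So $\Pr(\tilde q<m)\to0$ under the third law as well.

By Lemma A.1(a), that law is a total variation limit of scenarios with $|\phi|<m$ distinct sources. The level condition therefore gives $\Pr(\tilde q<m)\ge1-\alpha$, a contradiction. Q.E.D.

**Proof of Theorem 2(c).** Take $S=S_{1-\varepsilon/4}$ in the original scenario. Part (b) gives $\min_{|\phi|<m}\Delta(P_SA,\phi)\to\infty$.

Now multiply $R$ by $1+\varepsilon$. By Lemma A.2(b), these divergences and all increments of $F$ are multiplied by factors between $1+\varepsilon$ and $4$. Since $(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2$, the same set $S$ satisfies the hypotheses of Proposition B.1 with $\varepsilon/2$. Hence $\Pr(\hat q\ge m)\to1$.

Finally, two successive $(\delta/3)$-displacements form a $\delta$-displacement. The argument therefore applies to every sequence of $(\delta/3)$-displaced scenarios, which gives the uniformity. Q.E.D.

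## Appendix D: Proof of Corollary 3

Let $a_j$ be the rows of $\rho^{1/2}$. For a set $S$, put
$$X_0=\sum_{j\in S}a_j^Ha_j,\qquad Y_0=\sum_{j\notin S}a_j^Ha_j,\qquad X=A^HP_SA,\qquad Y=A^HP_S^\perp A.$$
The steering vectors are asymptotically orthonormal. Hence $X\preceq(1+o(1))X_0+o(1)Y_0$ and $Y\preceq(1+o(1))Y_0$, and the same holds with the two pairs exchanged. Lemma A.2(d) gives
$$F(\theta)-F(S)=(1+o(1))\big(F_0(\{1,\dots,q\})-F_0(S)\big).$$

All costs are at most $q\log(1+2\pi N)$. A set can therefore maximize either objective only if this deficit is $O(\log N)$, and then the error is $o(\log N)$. The assumed margin implies that $S_{1+\varepsilon}=S_{1-\varepsilon}=S_*$ eventually, for a small fixed $\varepsilon$.

Every list with fewer than $|S_*|$ points is at diverging distance from some source of $S_*$. Inequality (B.3), whose proof uses only (B.1), then shows that $\Delta_{|S_*|}(1+\varepsilon)\to\infty$ when $S_*$ is nonempty. Theorem 2(a) gives the first assertion.

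For the second, apply Proposition C.1 with $S_0=S_*$. Every subsequence has a further subsequence along which a mixture of displacements is within $o(1)$ of a scenario with $|S_*|$ sources. Under that mixture, $\Pr(\tilde q>|S_*|)\le\alpha+o(1)$. The same bound therefore holds for at least one displacement. Q.E.D.
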